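# The Error Exponents of Learning Machines Based on Phi-mixing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a φ-mixing sequence, the probability that an empirical risk differs from its expected risk by more than $\varepsilon$ decays exponentially in the sample size. We ask whether this decay has an exact exponent for small $\varepsilon$, as it does for i.i.d. sequences and uniformly ergodic Markov chains. For summable mixing rates we prove that the upper and lower exponents differ by at most about $\phi(k)/k$, with $k$ of order $\varepsilon^{-2}$, and we give matching examples. Under exponential mixing the largest possible difference is $\exp(-\Theta(\varepsilon^{-2}))$, which is below every power of $\varepsilon$ but is not zero. For every exponential rate we also construct one sequence whose exponent exists at no nontrivial level $\varepsilon$. The same conclusions hold for the sample error of a choice between two functions.

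## 1. Introduction

A learning machine generalizes when its empirical risks are uniformly close to the expected risks. For i.i.d. samples, Vapnik [14] and Cucker and Smale [6] bounded the probability of a deviation larger than $\varepsilon$ by an exponentially small function of the sample size $n$. Schonmann [13] showed that the averages of a bounded stationary φ-mixing sequence also converge exponentially fast. Zou and Li [15] used Collomb's inequality [5] to give exponential bounds on the uniform deviation and on the sample error for such sequences. Their exponents contain a correction proportional to $\phi(k)/k$, where $k$ is a block length.

One may ask whether a correction of this kind only reflects the method, or whether the true exponent is itself undetermined. Bryc [2] proved a large deviation principle when $\phi(k)$ decays faster than every exponential. At exponential rates the principle can fail, even for Doeblin Markov chains; see Baxter, Jain and Varadhan [1] and Bryc and Dembo [3]. Those failures occur away from the mean, because Nagaev's perturbation method [11] gives a uniformly ergodic chain an exact exponent for all small $\varepsilon$. Small $\varepsilon$ is the case of interest in learning, and we know of no earlier answer there for general φ-mixing sequences.

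We show that the exponent can be undetermined at all small $\varepsilon$, and we find the size of the indeterminacy. Section 2 fixes the notation. Section 3 bounds the difference between the upper and lower exponents of uniform convergence, and Section 4 constructs sequences that attain the bound. Section 5 treats the sample error, and Section 6 compares the results with earlier work.

## 2. Preliminaries

Let $(z_i)_{i\in\mathbb Z}$ be a stationary real-valued sequence, and let $\mathcal G_j=\sigma(z_i:i\le j)$.

**Definition 1.** The φ-mixing coefficients of the sequence are
$$\phi(k)=\sup\{|P(E'\mid E)-P(E')|:\ E\in\mathcal G_0,\ P(E)>0,\ E'\in\sigma(z_i:i\ge k)\}.$$
A *rate* is a nonincreasing function $a=e^{-A}:[1,\infty)\to(0,1]$ with $\sum_k a(k)<\infty$. It is *regular* if $A(k)/k$ is nonincreasing.

For example, $\exp(-bk^{\nu})$ with $b>0$, $0<\nu\le1$, and $(1+k)^{-b}$ with $b>1$ are regular rates. Throughout, $\phi(k)\le a(k)$ for a rate $a$.

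Let $Q$ be a set of loss functions $\ell$ with values in $[0,1]$. We assume that its covering numbers in the uniform norm are finite. The expected and empirical risks are
$$R(\ell)=E\ell(z_1),\qquad R_{\rm emp}(\ell)=\frac1n\sum_{i=1}^n\ell(z_i).$$

**Definition 2.** The lower and upper *error exponents* $I^-(\varepsilon)$ and $I^+(\varepsilon)$ are the lower and upper limits, as $n\to\infty$, of
$$-\frac1n\log P\Big\{\sup_{\ell\in Q}|R(\ell)-R_{\rm emp}(\ell)|>\varepsilon\Big\}.\tag{1}$$

For a function $f$ with $|f|\le1$ and $Ef(z_1)=0$, put
$$S_n=S_n(f)=\sum_{i=1}^nf(z_i),\qquad \sigma_f^2=\lim_n\frac{ES_n^2}{n},\qquad \Lambda_f(t)=\limsup_n\frac1n\log Ee^{tS_n}.$$
The event in (1) is $\{\sup_{f\in\mathcal F}S_n(f)>n\varepsilon\}$, where $\mathcal F=\{\pm(\ell-R(\ell)):\ell\in Q\}$. We write $\sigma^2=\sup_{f\in\mathcal F}\sigma_f^2$.

If $G$ is a bounded function of $z_k,z_{k+1},\dots$, then
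$$\|E[G|\mathcal G_0]-EG\|_\infty\le2a(k)\|G\|_\infty.$$
For $p>1$ let $N(G)=\|E[|G|^p|\mathcal G_0]\|_\infty^{1/p}$. Truncating $G$ at the level $N(G)a(k)^{-1/p}$ gives
$$\|E[G|\mathcal G_0]-EG\|_\infty\le4N(G)\,a(k)^{1-1/p}.\tag{2}$$

The next lemma is standard. It rests on Gordin's martingale decomposition [8]; compare Gao [7].

**Lemma 1.** *There is a constant $C_0$, depending only on $a$, such that*
$$\log E[e^{tS_n}|\mathcal G_0]\le C_0(nt^2+|t|).\tag{3}$$
*Moreover, $\Lambda_f(t)=\sigma_f^2t^2/2+o(t^2)$ as $t\to0$, uniformly over all such $f$ and all sequences with $\phi\le a$.*

**Proof.** Let $X_i=f(z_i)$ and $V_i=\sum_{k\ge1}E[X_{i+k}|\mathcal G_i]$, so that $|V_i|\le2\sum_ka(k)$. Then $S_n^*=S_n+V_n-V_0$ is a martingale with bounded increments, and Hoeffding's lemma gives (3).

For $1\le i\le j$, the quantity $|E[X_iX_j|\mathcal G_0]-EX_iX_j|$ is at most $2a(i)$. If $j>i$, it is also at most $4a(j-i)$. By dominated convergence, $E[S_K^2|\mathcal G_0]=K\sigma_f^2+o(K)$ uniformly, and the same holds for $S_K^*$. Thus, for $|t|\le1$,
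$$\log E[e^{tS_K^*}|\mathcal G_0]=\tfrac12t^2\big(K\sigma_f^2+o(K)\big)+O_K(|t|^3).$$
Iterate over successive blocks of length $K$, let $t\to0$, and then let $K\to\infty$. ∎

## 3. The Exponents of Uniform Convergence

On a block of length $g\approx t^{-2}$, the weight $e^{tS_g}$ is close to 1 in conditional mean. We construct an approximate positive eigenfunction from the centred products used for finitely dependent sequences (see [9, 12]). The expansion need not converge here, so we stop it after about $\log(1/a(g))$ terms.

**Lemma 2.** *For every $p\ge4$ there are constants $c,C,g_0>0$, depending only on $a$ and $p$, with the following property. If $g\ge g_0$ is an integer and $|t|\le c/\sqrt g$, then for all $n$, almost surely,*
$$\big|\log E[e^{tS_n}|\mathcal G_0]-n\Lambda_f(t)\big|\le Cn\,\frac{a(g)^{1-3/p}}{g}+Cg.$$

**Proof.** Let $Y=e^{tS_g}$ and $\delta=3^{-p}/2$. For $c\le1$ we have $|Y-1|\le c\,e^{|S_g|/\sqrt g}$. By (3), we can therefore choose $c$ so that $N(Y-1)\le\delta$.

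Let $\theta$ be the shift by $g$ steps. On bounded $\mathcal G_0$-measurable functions define the positive operator
$$\mathcal Lv=E[Y\cdot v\circ\theta\,|\,\mathcal G_0].$$
Then $\mathcal L^m1=E[e^{tS_{mg}}|\mathcal G_0]$. Set $G_0=1$ and
$$b_{j+1}=E[Y\cdot G_j\circ\theta],\qquad G_{j+1}=Y\cdot G_j\circ\theta-b_{j+1},\qquad v_j=E[G_j|\mathcal G_0].$$
Conditioning on $\mathcal G_g$ gives $\mathcal Lv_j=v_{j+1}+b_{j+1}$. It also gives $N(G_{j+1})\le2(1+\delta)N(G_j)$, so $N(G_j)\le3^j$. Since $EG_j=0$ for $j\ge1$,
$$|b_1-1|\le\delta,\qquad |b_{j+1}|\le\delta\|v_j\|_\infty\quad(j\ge1).\tag{4}$$

Put $a'=a(g)^{1-1/p}$. Write $Y=1+(Y-1)$ and apply (2) to $G_j\circ\theta$, which is a function of $z_{g+1},z_{g+2},\dots$. We get
$$\|v_{j+1}\|_\infty\le4\cdot3^ja'+2\delta\|v_j\|_\infty,$$
and by induction $\|v_j\|_\infty\le3^{-pj}+2\cdot3^ja'$. Let $r$ be the largest integer with $3^{(p+1)r}a'\le1$. Then $r\ge1$ if $g_0$ is large, and
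$$\|v_j\|_\infty\le3\cdot3^{-pj}\qquad(j\le r).\tag{5}$$

By (4) and (5), the continuous map $\lambda\mapsto\sum_{j=0}^{r-1}\lambda^{-j}b_{j+1}$ sends $[1/2,2]$ into itself. Let $\lambda$ be a fixed point, and put $h=\sum_{j=0}^{r-1}\lambda^{-j}v_j$. Then $0.9\le h\le1.1$ and
$$\mathcal Lh=\sum_{j=0}^{r-1}\lambda^{-j}(v_{j+1}+b_{j+1})=\lambda h+\lambda^{1-r}v_r.$$
By (5) and the maximality of $r$,
$$\Big|\frac{\mathcal Lh}{\lambda h}-1\Big|\le6\cdot3^{-(p-1)r}\le2\cdot3^p(a')^{(p-1)/(p+1)}\le2\cdot3^pa(g)^{1-3/p}.$$
The right side is at most $1/2$ if $g_0$ is large. Since $\mathcal L$ is positive, iteration gives
$$|\log\mathcal L^m1-m\log\lambda|\le Cm\,a(g)^{1-3/p}+1.$$
Replacing $n$ by $g\lfloor n/g\rfloor$ changes $tS_n$ by at most $g$. This proves the lemma with $g^{-1}\log\lambda$ in place of $\Lambda_f(t)$. Taking expectations and letting $n\to\infty$ shows that these two numbers differ by at most $Ca(g)^{1-3/p}/g$. ∎

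**Theorem 1.** *Let $0<\eta<1$ and $\sigma\ge\sigma_0>0$. There are $c,\varepsilon_0>0$, depending only on $a$, $\eta$ and $\sigma_0$, such that for $0<\varepsilon<\varepsilon_0$,*
$$I^+(\varepsilon)-I^-(\varepsilon)\le\varepsilon^2\,a(c/\varepsilon^2)^{1-\eta}.$$
*Both exponents are $\varepsilon^2/(2\sigma^2)+o(\varepsilon^2)$. The same holds for the exponents of $P\{\sup_{\mathcal F}S_n(f)>n\varepsilon\}$, for any set $\mathcal F$ of centred functions bounded by 1 that is totally bounded in the uniform norm.*

**Proof.** Let $T=8\varepsilon/\sigma^2$. Apply Lemma 2 with $p=6/\eta$ and $g=\lfloor c^2/T^2\rfloor$, and put $\Delta=Ca(g)^{1-\eta/2}/g$. Note that $\Delta=o(\varepsilon^2)$. Define
$$J_f(y)=\max_{0\le t\le T}\big(ty-\Lambda_f(t)\big),\qquad J=\inf_{f\in\mathcal F}J_f(\varepsilon).$$
Chernoff's bound, applied to a finite $r$-net of $\mathcal F$, gives $I^-(\varepsilon)\ge J-Tr$. Letting $r\to0$ gives $I^-(\varepsilon)\ge J$.

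By Lemma 1, $J=\varepsilon^2/(2\sigma^2)+o(\varepsilon^2)$. Also $J_f(\varepsilon)\ge\varepsilon^2/\sigma^2-o(\varepsilon^2)$ whenever $\sigma_f^2\le\sigma^2/2$. For small $\varepsilon$ we may therefore restrict the infimum to functions with $\sigma_f^2>\sigma^2/2$. Fix such an $f$. It satisfies $\Lambda_f(T)\ge(2-o(1))\varepsilon T$.

Fix $y\in(\varepsilon,3\varepsilon/2)$ and a large integer $K$. Let $\Phi(t)=\log E[e^{tS_K}|\mathcal G_0]$, computed from a regular conditional distribution. By continuity, the bound of Lemma 2 holds almost surely for all $t\in[0,T]$ at once. Hence
$$\Phi'(0)\le2\sum_ka(k)<yK<\Phi(T)/T\le\Phi'(T).$$
So there is a $\mathcal G_0$-measurable $t\in(0,T)$ with $\Phi'(t)=yK$.

Define a new law by tilting each successive block of length $K$ in this way, given its past. Under the new law each block sum has conditional mean $yK$. Each increment of the log-likelihood ratio has conditional mean
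$$tyK-\Phi(t)\le K\big(J_f(y)+\Delta\big)+Cg.$$
Both the block sums and these increments are bounded. By the martingale law of large numbers, the following two events have new probability tending to one:

- $S_n>n\varepsilon$;
- the log-likelihood ratio is at most $n(J_f(y)+\Delta+2Cg/K)$.

Consequently $I^+(\varepsilon)\le J_f(y)+\Delta+2Cg/K$. Let $K\to\infty$, let $y\downarrow\varepsilon$, and take the infimum over $f$. This gives
$$J\le I^-(\varepsilon)\le I^+(\varepsilon)\le J+\Delta.$$
Finally $g\ge c'/\varepsilon^2$, and for small $\varepsilon$ the factor $a(c'/\varepsilon^2)^{\eta/2}$ absorbs the constant in $\Delta$. ∎

## 4. The Sharpness of the Bound

In this section $a$ is regular and $0<\eta<1$ is fixed.

We insert rare long words into a sequence of independent signs. Inside a word, a positive drift slightly reinforces itself. The reinforcement acts only after a driftless preamble, so the word helps a deviation only when its preamble lies before the sample. Rare long excursions also drive the examples in [1, 3, 4]. The additional ingredient here is that the reinforcement cancels exactly when a sufficiently long stretch of the word is unobserved. This keeps the mixing rate fast.

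Fix $L\ge50$ with $16e^{-L/2}\le\eta$. For a small drift $\tau>0$, put
$$w=\lceil8L/\tau^2\rceil,\qquad\alpha=A(4w),\qquad B=\lceil21\alpha/L\rceil,\qquad\beta=\alpha^{-2}e^{-\alpha},$$
$$\kappa=\prod_{i\ge0}\big(1+e^{-L2^{i-1}}\big)^B,\qquad\gamma=\frac{\beta}{32\kappa^2}.$$
As $\tau\to0$ we have $\alpha\to\infty$. Hence, for all sufficiently small $\tau$, we have $4\le B\le\alpha$ and $\kappa^2\le e^{\eta\alpha/4}$, and
$$12B\beta\kappa^2\le1,\qquad \gamma/w\ge\tau^2a(36L/\tau^2)^{1+\eta/2}.\tag{6}$$
We use only such $\tau$. Let $U_\mu$ be the law of independent signs with mean $\mu$, and let $E_\mu$ be its expectation. Densities are taken with respect to $U_0$.

**Lemma 3.** *Let $M\ge B$ be an integer and $H=\lfloor M/B\rfloor$. There is a probability density $0<\pi\le e^M$ for signs $x_1,x_2,\dots$, depending only on the first $(H+2M)w$ of them, with the following properties.*

1. *Any two signs are independent and uniform. Given the preceding signs, each sign takes either value with probability at least $1/4$.*
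2. *If $|\mu|\ge\tau$, the marginal density $\pi^{(i)}$ of $x_1,\dots,x_i$ satisfies $E_\mu\pi^{(i)}\le2$ for every $i$.*
3. *If $\mu\ge\tau$, the marginal density $\pi'$ of the $2Mw$ signs following the first $Hw$ satisfies $E_\mu\log\pi'\ge4\gamma M-\log2$.*
4. *For all $i,k\ge1$, given any values of $x_1,\dots,x_i$, the law of $(x_{i+k},x_{i+k+1},\dots)$ is within total variation distance $2e^L\alpha^{-2}a(k)$ of $U_0$.*

**Proof.** *Construction.* Cut the sites into cells of $w$ consecutive sites, numbered $-H+1,-H+2,\dots$. For an interval $J$ of $|J|$ cells, let $\chi_J$ be the indicator that the signs in $J$ have average greater than $\tau/2$. Hoeffding's inequality gives
$$E_0\chi_J\le e^{-L|J|},\qquad E_\mu\chi_J\ge1-e^{-L|J|}\quad(\mu\ge\tau).\tag{7}$$
Let $\mathsf E^J$ integrate out the signs in $J$ under $U_0$, and define
$$T_Jh=\chi_Jh-\mathsf E^J(\chi_Jh).$$
These operators commute for disjoint intervals, and $\mathsf E^JT_J=0$.

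Let $M<s\le2M$. Moving leftwards from $s-1$, split the integers below $s$ into $B$ intervals of length 1, then $B$ of length 2, then $B$ of length 4, and so on. Call these the *blocks of $s$*. They have two properties:

- (a) A block $J$ lies within the $2B|J|$ integers preceding $s$.
- (b) A block that meets the $D$ integers preceding $s$ has length at most $1+D/B$.

Let $\mathcal J_s$ be the set of blocks of $s$ contained in $[1,s-1]$. Put $\psi_s=\chi_{\{s\}}-E_0\chi_{\{s\}}$. Define $\rho_s=1$ for $s\le M$, and for $M<s\le2M$ define
$$\rho_s=\rho_{s-1}(1+\psi_sd_s),\qquad d_s=\frac{\beta}{\kappa\,\rho_{s-1}}\Big(\prod_{J\in\mathcal J_s}T_J\Big)\rho_{s-1}.$$
Note that $d_s$ depends only on the cells $1,\dots,s-1$.

We show by induction that $|d_s|\le\beta$, so that every $\rho_s$ is positive. Expanding the product of operators gives
$$\frac\kappa\beta d_s(x)=\sum_{\mathcal A\subset\mathcal J_s}(-1)^{|\mathcal A|}\prod_{J\in\mathcal J_s\setminus\mathcal A}\chi_J(x)\;E\Big[\frac{\rho_{s-1}(x')}{\rho_{s-1}(x)}\prod_{J\in\mathcal A}\chi_J(x')\Big],$$
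where $x'$ is $x$ with the blocks in $\mathcal A$ resampled uniformly.

Put $\|\mathcal A\|=\sum_{J\in\mathcal A}|J|$ and $\zeta=6B\beta\le1/2$. By (a), at most $2B\|\mathcal A\|$ of the factors $1+\psi_jd_j$ of $\rho_{s-1}$ differ between $x$ and $x'$. Since $(1+\beta)/(1-\beta)\le e^{3\beta}$, the ratio above lies between $e^{-\zeta\|\mathcal A\|}$ and $e^{\zeta\|\mathcal A\|}$. By (7),
$$|d_s|\le\frac\beta\kappa\prod_{J\in\mathcal J_s}\big(\chi_J+e^{-L|J|/2}\big)\le\beta,\tag{8}$$
which completes the induction. As $e^{\zeta v}-1\le\zeta e^v$ for $v\ge0$, the same expansion gives
$$\Big|\frac\kappa\beta d_s-\prod_{J\in\mathcal J_s}(\chi_J-E_0\chi_J)\Big|\le\zeta\sum_{\mathcal A}e^{-(L-1)\|\mathcal A\|}\le\zeta\kappa.\tag{9}$$

Thus $(\rho_s)$ is a positive $U_0$-martingale, and $\rho=\rho_{2M}$ satisfies $\rho\le e^{\beta M}$. Let $F$ be the event that the first $Hw$ signs have average in $[-\tau/2,\tau/2]$. Define
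$$\pi=1+1_F(\rho-1)=1+\sum_{s=M+1}^{2M}\xi_s,\qquad\xi_s=1_F(\rho_s-\rho_{s-1}).$$
This is a probability density with $0<\pi\le e^M$. By construction,
$$\mathsf E^J\xi_s=0\quad\text{if }J\in\mathcal J_s\text{ or }J=\{s\}.\tag{10}$$
Write $\pi_u=1+\sum_{s\le u}\xi_s$ for the marginal density of the cells up to $u$.

*Property 1.* Any two sites miss one of the cells $s-2,s-1,s$. By (10), their marginal density is 1. If site $i$ lies in cell $u$, then
$$(1-\beta)\pi_{u-1}\le\pi^{(i)}\le(1+\beta)\pi_{u-1}.\tag{11}$$
Hence $\pi^{(i)}/\pi^{(i-1)}\ge1/2$, which gives the lower bound $1/4$.

*Property 2.* We have $\pi^{(i)}=1$ for $i\le Hw$, and $\pi^{(i)}\le1+1_Fe^{\beta M}$ otherwise. Moreover, $U_\mu(F)\le e^{-LH}$ and $LH\ge LM/(2B)\ge\beta M$.

*Property 3.* By (7), the $U_\mu$-mean of the product in (9) is at least $\prod_J(1-2e^{-L|J|})\ge1/\kappa$. By (6) and (9), it follows that $E_\mu d_s\ge\beta/(2\kappa^2)$. Under $U_\mu$, the variable $\psi_s$ is independent of $d_s$ and has mean at least $1/2$. Therefore
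$$E_\mu\log(1+\psi_sd_s)\ge\frac{\beta}{4\kappa^2}-\beta^2\ge4\gamma.$$
Sum over $s$ and use $\pi'\ge U_0(F)\rho\ge\rho/2$.

*Property 4.* Let site $i$ lie in cell $u$, and call the sites $i+1,\dots,i+k-1$ the *gap*. The distance to be bounded equals
$$\frac1{2\pi^{(i)}}\,E_0\Big[\Big|\mathsf E^{\rm gap}\Big(\pi_u-\pi^{(i)}+\sum_{s>u}\xi_s\Big)\Big|\ \Big|\ x_1,\dots,x_i\Big].\tag{12}$$
If $k\ge w$, the gap contains the rest of cell $u$, so the term $\pi_u-\pi^{(i)}$ contributes nothing. If $k<w$, it contributes at most $2\beta$ by (11).

Fix $s>u$ with $M<s\le2M$, and let $D=s-u$. If $u<0$, then $D>M$ and $-u\le H\le D/B$. In all cases, at most $D/B$ of the cells after $u$ have index below 1. By (b), the members of $\mathcal J_s$ that lie after cell $u$ have total length at least
$$D-2-2D/B\ge D/2-2.$$
For each of them, the corresponding factor in (8) has $U_0$-mean at most $2e^{-L|J|/2}\le e^{-L|J|/3}$. The other factors have product at most $\kappa$. Since $1_F\rho_{s-1}\le\pi_ue^{\beta D}$, we obtain
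$$E_0\big[|\xi_s|\ \big|\ x_1,\dots,x_i\big]\le\pi^{(i)}\beta e^{\beta D}e^{-L(D/2-2)/3}\le\pi^{(i)}\beta e^Le^{-LD/7}.\tag{13}$$

Let $r=\lfloor k/w\rfloor-1$, and suppose that $r\ge3$ and $\mathsf E^{\rm gap}\xi_s\ne0$. The gap contains the cells $u+1,\dots,u+r$. By (10), $s>u+r$, and these cells contain no member of $\mathcal J_s$. Those with index at least 1 therefore meet at most two blocks of $s$. By (b), $r-D/B\le2(1+D/B)$, that is,
$$D\ge B(r-2)/3.$$

We sum (13) over these $D$, or over all $D\ge1$ if $r<3$. Since $LB\ge21\alpha$, the quantity (12) is at most $2e^L\beta e^{-\alpha(r-2)_+}$.

Finally, $A(k)\le\alpha$ for $k\le4w$. For $k\ge4w$, regularity gives $A(k)\le\alpha k/(4w)\le\alpha(r-1)$. In both cases $e^{-\alpha}e^{-\alpha(r-2)_+}\le a(k)$, and Property 4 follows. ∎

We now make the construction stationary. Let $M_j=2^{4^j}$. Given $\tau$, choose an infinite set $\mathcal M\subset\{M_1,M_2,\dots\}$ whose least element is so large that
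$$\min\mathcal M\ge\max(B,w,\gamma^{-4}),\qquad q:=\sum_{M\in\mathcal M}e^{-\gamma M}\le\frac{\gamma}{8w}.\tag{14}$$
Independently at each site of $\mathbb Z$, place a mark of type $M\in\mathcal M$ with probability $e^{-\gamma M}$, and no mark with probability $1-q$. At each mark of type $M$, start an independent word with the law of Lemma 3, multiplied by an independent uniform sign. Follow this word until the next mark.

We call the resulting stationary sequence of signs a *channel*. After its first $3M^2$ sites, a word of type $M$ consists of independent uniform signs.

**Lemma 4.** *Take finitely or countably many independent channels $x^{(m)}$, with drifts $\tau_m$ and pairwise disjoint sets $\mathcal M_m$. Assume that $4e^L\sum_m\alpha_m^{-2}\le1$. Let $c_m>0$ with $\sum_mc_m=1$, and put*
$$z_i=\sum_mc_mx_i^{(m)},\qquad Q=\{(1+z)/2\}.$$
*Then $(z_i)$ is pairwise independent and $\phi\le a$. For $0<\varepsilon<1/2$ we have $I^+(\varepsilon)<\infty$, and*
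$$I^+(\varepsilon)-I^-(\varepsilon)\ge\frac{\gamma_m}{w_m}\quad\text{whenever}\quad\tau_m\le c_*c_m\varepsilon,\qquad\text{where }c_*=\frac1{4(C_0+1)}.$$

**Proof.** *Mixing.* Pairwise independence follows from Property 1 by conditioning on the marks.

Now condition on all marks, word signs and channel values up to time 0. In each channel, replace the continuation of the current word by independent uniform signs. The future marks are independent of the past, so the resulting law of the future does not depend on the conditioning. By Property 4, the replacement changes the law of the sites $i\ge k$ by at most $2e^La(k)\sum_m\alpha_m^{-2}\le a(k)/2$ in total variation. Hence $\phi(k)\le a(k)$.

*Finiteness.* Put $y=2\varepsilon$ and $S_n=z_1+\dots+z_n$. By symmetry, the probability in (1) is $2P\{S_n>yn\}$. Choose $r$ channels, including channel $m$, with total weight above $(3+y)/4$. By Property 1, they all equal $+1$ on $n$ consecutive sites with probability at least $4^{-rn}$. On that event $S_n>n(1+y)/2$. Thus $I^+(\varepsilon)<\infty$.

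*Two sample sizes.* Drop the index $m$ from $\tau,w,\gamma,q$. Let $j\to\infty$ with $M=M_j\in\mathcal M_m$, and set
$$n=2Mw,\qquad n'=jn.$$
In all channels, replace the words of type greater than $M$ by independent uniform signs, keeping their marks. By (14), this alters the sites $1,\dots,n'$ with probability at most
$$\sum_{i>j}(n'+3M_i^2)\exp(-M_i^{3/4})\le e^{-M^2}$$
for large $j$. Since $n'=o(M^2)$, this has no effect on the exponential estimates below. We therefore work with the modified sequence.

The channels other than $m$ now have only words of type at most $M_{j-1}=M^{1/4}$. Their weighted sum is thus $D$-dependent with $D=3\sqrt M$, and it still satisfies $\phi\le a$. Cut time into blocks of length $K=M^{3/4}$. Let $W_1,W_2,\dots$ be the totals of this weighted sum over the first $K-D$ sites of each block. They are i.i.d. and independent of channel $m$. The omitted terms change a sample mean by at most $D/K=o(1/j)$. Define
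$$\Psi(t)=K^{-1}\log Ee^{tW_1}+\log\cosh(c_mt).$$

The event used for finiteness gives $\Psi(t)\ge t((1+y)/2-o(1))-r\log4$ for $t\ge0$. Since $\Psi'(0)=0$, there is a solution $t=t_j>0$ of $\Psi'(t)=y+1/j$, and it is bounded in $j$. By convexity and (3),
$$\Psi'(t)\le\Psi(2t)/t\le4(C_0+1)t+2C_0/K.$$
Hence $t\ge2c_*\varepsilon$, and $\mu:=\tanh(c_mt)\ge c_*c_m\varepsilon\ge\tau$.

*The size $n'$.* Condition on the marks and word signs of channel $m$. The sample splits into independent pieces of words. The moment generating function of a piece at $c_mt$ is $\cosh(c_mt)^{\text{length}}$ times the $U_\mu$-mean of its density. By Property 2, this mean is at most 2 for a piece that starts at a mark. It is at most $e^M$ for the initial piece. Averaging over the marks,
$$E\exp\Big(c_mt\sum_{i=1}^{n'}x_i^{(m)}\Big)\le e^M(1+q)^{n'}\cosh(c_mt)^{n'}.$$
As $M=o(n')$, Chernoff's bound gives
$$-\frac1{n'}\log P\{S_{n'}>yn'\}\ge ty-\Psi(t)-q-o(1).\tag{15}$$

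*The size $n$.* Consider the event that channel $m$ starts a word of type $M$ with positive sign at site $1-Hw$, and has no further mark up to site $n$. It has probability at least $\frac12e^{-\gamma M-3qn}$. The density $\varrho$ of $(x_1^{(m)},\dots,x_n^{(m)})$ is at least this number times $\pi'$. By Property 3,
$$E_\mu\log\varrho\ge3\gamma M-3qn-\log4.$$

Define a law $\tilde P$ by giving these $n$ signs the law $U_\mu$ and, independently, tilting each of $W_1,\dots,W_{n/K}$ by $t$. Its relative entropy with respect to the true law is
$$\mathrm{KL}=n\big(t\Psi'(t)-\Psi(t)\big)-E_\mu\log\varrho.$$
Under $\tilde P$, the sum $\sum_bW_b+c_m\sum_ix_i^{(m)}$ has mean $n(y+1/j)$ and variance at most $n(K+1)$. Let $\mathcal E$ be the event that it exceeds $n(y+1/(2j))$. Then $\tilde P(\mathcal E)\to1$ by Chebyshev's inequality, and $\mathcal E$ implies $S_n>yn$ for large $j$. The entropy inequality $\tilde P(\mathcal E)\log(1/P(\mathcal E))\le\mathrm{KL}+\log2$ now gives
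$$-\frac1n\log P\{S_n>yn\}\le ty-\Psi(t)-\frac{3\gamma}{2w}+3q+o(1).\tag{16}$$

Subtracting (16) from (15) and using (14), we obtain
$$I^+(\varepsilon)-I^-(\varepsilon)\ge\frac{3\gamma}{2w}-4q\ge\frac\gamma w.\qquad∎$$

**Theorem 2.** *Let $a$ be regular and $0<\eta<1$. There is a constant $C$ with the following property. For every sufficiently small $\varepsilon$ there is a stationary sequence of pairwise independent uniform signs with $\phi\le a$ such that, for $Q=\{(1+z)/2\}$,*
$$I^+(\varepsilon)-I^-(\varepsilon)\ge\varepsilon^2\,a(C/\varepsilon^2)^{1+\eta}.$$

**Proof.** Apply Lemma 4 to a single channel with $\tau=c_*\varepsilon$, and use (6) with $C=36L/c_*^2$. For small $\varepsilon$, the factor $a(C/\varepsilon^2)^{\eta/2}$ absorbs $c_*^2$. ∎

**Theorem 3.** *Let $a$ be regular and $0<\eta<1$. There is a stationary, pairwise independent sequence with values in $[-1,1]$ and $\phi\le a$ such that, for $Q=\{(1+z)/2\}$,*
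$$I^-(\varepsilon)<I^+(\varepsilon)<\infty\qquad\text{for every }0<\varepsilon<1/2.$$
*Moreover, for some $C$ and all sufficiently small $\varepsilon$,*
$$I^+(\varepsilon)-I^-(\varepsilon)\ge\varepsilon^2\,a\big(C\varepsilon^{-2}\log^4(1/\varepsilon)\big)^{1+\eta}.$$

**Proof.** Take $\tau_m=2^{-m}$ and $c_m=m_0/(m(m+1))$ for $m\ge m_0$. Choose disjoint infinite sets $\mathcal M_m$ that satisfy (14). Since $a$ is nonincreasing and summable, $a(k)=O(1/k)$, and so $\alpha_m\ge m$ for large $m$. Hence Lemma 4 applies if $m_0$ is large.

For each $\varepsilon$, the condition $\tau_m\le c_*c_m\varepsilon$ holds for all large $m$. This proves the first claim. For small $\varepsilon$, the least such $m$ has $\tau_m\ge c\varepsilon/\log^2(1/\varepsilon)$. The second claim follows from (6), because $a(k)=O(1/k)$ lets the factor $a(\cdot)^{\eta/2}$ absorb the logarithms in $\tau_m^2$. ∎

## 5. The Exponents of Sample Error

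Let $Q=\{\ell_0,\ell_1\}$ with $R(\ell_1)-R(\ell_0)=\varepsilon>0$. Empirical risk minimization has sample error $\varepsilon$ on the event $\{R_{\rm emp}(\ell_1)<R_{\rm emp}(\ell_0)\}$, and sample error zero otherwise, with ties resolved in favour of $\ell_0$. Let $I_S^-$ and $I_S^+$ be the lower and upper exponents of the probability of this event.

**Theorem 4.** *Let $0<\eta<1$.*

1. *Suppose that $\ell_1-\ell_0$ has limiting variance at least $\sigma_0^2>0$. There are $c,\varepsilon_0>0$, depending only on $a$, $\eta$ and $\sigma_0$, such that for $\varepsilon<\varepsilon_0$,*
$$I_S^+-I_S^-\le\varepsilon^2a(c/\varepsilon^2)^{1-\eta}.$$
2. *For the sequences of Theorems 2 and 3, take $\ell_0=(1+z)/2$ and $\ell_1=1/2+\varepsilon$. Then $I_S^+-I_S^-$ satisfies the lower bounds of those theorems. For the sequence of Theorem 3, it is positive for every $0<\varepsilon<1/2$.*

**Proof.** The function $f=(\ell_0-\ell_1+\varepsilon)/2$ is centred and bounded by 1. The event in question is $\{S_n(f)>n\varepsilon/2\}$. Theorem 1 with $\mathcal F=\{f\}$ gives the first part.

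In the second part the event is $\{z_1+\dots+z_n>2n\varepsilon\}$. By symmetry its probability is half of that in (1), so $I_S^\pm=I^\pm(\varepsilon)$. ∎

## 6. Final Remarks

**Remark 1.** Fix $0<\sigma_0\le1/2$. Theorems 1 and 2 give the largest possible value of $I^+(\varepsilon)-I^-(\varepsilon)$, as $\varepsilon\to0$, over all machines with $\phi\le a$ and $\sigma\ge\sigma_0$:

| Rate $a(k)$ | Largest difference of exponents |
|---|---|
| $(1+k)^{-b}$, $b>1$ | $\varepsilon^{2+2b+o(1)}$ |
| $\exp(-bk^\nu)$, $0<\nu<1$ | $\exp(-\Theta(\varepsilon^{-2\nu}))$ |
| $e^{-bk}$ | $\exp(-\Theta(\varepsilon^{-2}))$ |

**Remark 2.** Collomb's inequality, as used in [15], contains the term $\phi(k)/k$ under a condition that limits $k$ to the order $1/t$, where the tilt $t$ is of order $\varepsilon$. Our results show that an indeterminacy of this form is real, and that the correct block length is of order $\varepsilon^{-2}$. The leading term $\varepsilon^2/(2\sigma^2)$ is the familiar one from moderate deviations [7]. Moderate deviation theorems and Cramér-type expansions [7, 10, 12] let $\varepsilon$ shrink with $n$, so they do not compare $I^+$ and $I^-$ at a fixed level.

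**Remark 3.** A large deviation principle for the sample means would force $I^-(\varepsilon)=I^+(\varepsilon)$ at all but countably many $\varepsilon$. Theorem 3 applies to $a(k)=e^{-bk}$ with arbitrarily large $b$. So no exponential rate can replace Bryc's condition [2], even for arbitrarily small deviations of a pairwise independent sequence. A uniformly ergodic Markov chain with $\sigma>0$ cannot give such an example.

**Remark 4.** Theorem 1 assumes a summable rate and covers in the uniform norm, as in [6]. It makes no claim for classes that are totally bounded only in the empirical $l^p$ metrics, $p<\infty$, also considered in [15]. We have not determined the best constants inside $a(\cdot)$, nor whether the logarithmic factor in Theorem 3 is necessary.
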